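# Triangular Flows on Convex Supports: Uniform Inconsistency, Mean-Square Stability, and Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triangular flows learn the Knöthe-Rosenblatt map between a target density and a source density. We determine how well this map and its inverse can be estimated from $n$ samples when the densities are $s$-smooth and bounded below on known, bounded convex supports in dimension $d\ge3$. For $1\le p<\infty$, the minimax risk for the $p$th power of the $L^p$ error, in the worst case over supports, is of exact order
$$n^{-ps/(2s+d-1)}+n^{-2s/(2s+d-3)}+\frac{\log n}{n}.$$
For $p=\infty$ we construct a support and a one-parameter family of analytic densities for which no estimator is consistent, under any ordering of the coordinates. The upper bound rests on a mean-square stability inequality that holds for every log-Lipschitz density on a bounded convex set, without log-concavity.

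## 1 Introduction

A triangular flow generates a sample one coordinate at a time, and the map it tries to learn is the Knöthe-Rosenblatt (KR) rearrangement [12, 13]. Irons, Scetbon, Pal, and Harchaoui [11] studied its estimation for positive, $s$-smooth densities on compact convex supports. They stated convergence rates in Kullback-Leibler (KL) divergence, uniform consistency for the map and its inverse, and mean-square Sobolev-type rates for strongly log-concave sources.

Wang and Marzouk [17] improved the KL rate to the optimal $n^{-2s/(2s+d)}$ on the cube for $s>d/2$. Less is known about the map itself. Optimal rates are available for conditional quantiles of a scalar response [6, 14], and nearly optimal ones for smooth Brenier maps [10]. A recent survey [2] notes that matching bounds for the KR map are missing.

We ask which norms and rates any estimator can achieve under the assumptions of [11]. The answer depends on a feature that the cube lacks. From dimension three on, the fibers of a convex body can change length abruptly along its silhouette. A small error in one coordinate can then cause an error of order one two coordinates later.

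**Contributions.** We show that uniform consistency can be impossible under the assumptions of [11] when $d\ge3$, while it is always possible when $d\le2$. For $d\ge3$ and every finite $p\geq1$, we find the minimax $L^p$ rate in the worst case over known convex supports, including its logarithmic factor. The rate changes regime at $p=2+4/(2s+d-3)$, and a single support attains it up to logarithms. Finally, we show that KL divergence controls the mean-square error of a triangular map for every log-Lipschitz source on a bounded convex set.

## 2 Triangular Flows

**Knöthe-Rosenblatt rearrangement.** We condition on $x_1$ first, which reverses the indexing of [11], and we identify a convex support with its interior. For a density $\rho$, let $F_\rho$ be the map whose $k$th component is the conditional cdf of $x_k$ given $x_{<k}$. Let $Q_\rho$ be its inverse on $(0,1)^d$, built from conditional quantiles. The KR maps between a target $f$ and a source $g$ are
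$$S^*=Q_g\circ F_f,\qquad T^*=Q_f\circ F_g,$$
so that $S^*\#f=g$ and $T^*\#g=f$.

**Definition 2.1.** For an integer $s\ge1$ and $B\ge1$, a density $f$ with support $\mathcal X$ belongs to $\mathcal D(s,d,B)$ if:

1. $\mathcal X\subset\mathbb R^d$ is convex, contains a ball of radius $1/B$, and lies in the centered ball of radius $B$;
2. $f\ge1/B$ on $\mathcal X$;
3. $f\in C^s(\mathcal X)$, and $|D^\alpha f|\le B$ for $|\alpha|\le s$.

These are Assumptions 3.1–3.3 of [11] with named constants. Under them $F_f$ is a continuous bijection from $\mathcal X$ to $(0,1)^d$, hence a homeomorphism. We observe $n$ independent samples from $f$. Estimators may use $\mathcal X,g,s$ and $B$.

**Slow rates.** The slow-rate theorems of [11] use densities with unbounded derivatives. In the uniform norm, a parametric analytic model already suffices.

Let $K_0\subset\mathbb R^3$ be the interior of the convex hull of the unit ball and all signed permutations of $(2^{-1/2},2^{-1/2},1/2)$. Let $g$ be the standard Gaussian conditioned on $\mathcal X=K_0\times(-1,1)^{d-3}$, which is strongly log-concave. Put
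$$f_\lambda=g\cdot\bigl(1+\lambda(x_1+x_2+x_3)\bigr),\qquad|\lambda|\le\lambda_0,$$
and let $S_\lambda,T_\lambda$ be the KR maps between $f_\lambda$ and $g$.

**Theorem 2.2.** *Let $d\ge3$ and let $\lambda_0>0$ be small enough. Fix any ordering of the coordinates and any sequences of estimators $S^n,T^n$. For all but countably many $\lambda$, almost surely under $f_\lambda$,*
$$\|S^n-S_\lambda\|_\infty\ge\tfrac14\quad\text{and}\quad\|T^n-T_\lambda\|_\infty\ge\tfrac14\qquad\text{for every }n.$$
*The norms are essential suprema.*

*Proof.* The last $d-3$ coordinates are independent of the first three, and the model is symmetric in those three. We may therefore take $d=3$ and the natural ordering. Put $t_0=2^{-1/2}$.

The projection of $K_0$ onto $(x_1,x_2)$ is the unit disc. Every fiber over the chord $x_1=t_0$ contains $(-1/2,1/2)$. Points of the unit circle are extreme in the disc, so the fiber of $\overline{K_0}$ over such a point is $\{0\}$ unless $x_1=\pm t_0$. Hence, for any $\rho=f_\lambda$ and $x=Q_\rho(u)$:

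* if $x_1=t_0$ and $u_3\to1$, then $\liminf x_3\ge1/2$;
* if $x_1\ne\pm t_0$ is fixed and $u_2\to1$, then $x_3\to0$, by compactness.

Let $M_\lambda$ be the cdf of $x_1$ under $f_\lambda$, and let $\lambda\ne\lambda'$. By sign symmetry,
$$M_\lambda(t)-M_{\lambda'}(t)=(\lambda-\lambda')\,\mathbb E_g[x_1\mathbf 1\{x_1\le t\}]\ne0\qquad(-1<t<1).$$

For the maps $T$, fix $u_1=M_\lambda(t_0)$ and let $u_2,u_3\to1$. The first coordinate of $Q_{f_{\lambda'}}(u)$ differs from $t_0$, and also from $-t_0$ since $\lambda_0$ is small. Thus $\sup|T_\lambda-T_{\lambda'}|\ge1/2$.

For the maps $S$, take $x=Q_{f_\lambda}(u)$ with $u_1=M_0(t_0)$ and $u_2,u_3\to1$. Then $S_\lambda(x)=Q_g(u)$ falls under the first case. The second component of $F_{f_{\lambda'}}(x)$ also tends to $1$, and $M_0^{-1}(M_{\lambda'}(x_1))\ne\pm t_0$. So $S_{\lambda'}(x)$ falls under the second case, and $\sup|S_\lambda-S_{\lambda'}|\ge1/2$.

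By continuity these suprema are essential suprema. The events $\{\|S^n-S_\lambda\|_\infty<1/4\}$ are therefore disjoint as $\lambda$ varies, and only countably many have positive probability under $g^{\otimes n}$. Every $f_\lambda^{\otimes n}$ has the same null sets as $g^{\otimes n}$. Take the union over $n$, and argue likewise for $T^n$. ∎

**Remark 2.1.** The uniform consistency theorem of [11] is deduced from the assertion that $S^*$ lies in a smooth class $\mathcal T(s,d,M^*)$. In our example, $S_\lambda$ with $\lambda\neq0$ stretches arbitrarily short fibers to length at least one. Smoothness of $S^*$ must therefore be a separate hypothesis, and Theorem 2.2 shows that no change of estimator recovers the conclusion from the assumptions on the densities alone. Smoothness does hold on a cube with a product source [17, Proposition 2.1].

Dimension three is the threshold.

**Proposition 2.3.** *If $d\le2$ and $f,g\in\mathcal D(s,d,B)$, then $S^*$ and $T^*$ have uniformly consistent estimators.*

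The remaining proofs are in the Supplement.

## 3 Minimax Rates

### 3.1 The exact rate

For a support $\mathcal X$ and a source $g\in\mathcal D(s,d,B)$, define
$$\mathcal R^S_{n,p}(\mathcal X,g)=\inf_{S^n}\sup_f\mathbb E_f\!\int|S^n-S^*|^pf,\qquad \mathcal R^T_{n,p}(\mathcal X,g)=\inf_{T^n}\sup_f\mathbb E_f\!\int|T^n-T^*|^pg,$$
where $f$ ranges over the members of $\mathcal D(s,d,B)$ with support $\mathcal X$. Substituting $u=F_g(y)$ shows that $\mathcal R^T_{n,p}$ is the same for every source density, including a Gaussian on $\mathbb R^d$. No choice of source avoids the lower bounds for the generator $T^*$.

**Theorem 3.1.** *Let $d\ge3$, $s\ge1$, $1\le p<\infty$ and $B\ge B_0(d,s)$. For all large $n$,*
$$\sup_{\mathcal X,g}\mathcal R^S_{n,p}\;\asymp\;\sup_{\mathcal X,g}\mathcal R^T_{n,p}\;\asymp\;r_{n,p}:=n^{-\frac{ps}{2s+d-1}}+n^{-\frac{2s}{2s+d-3}}+\frac{\log n}{n}.$$
*The suprema run over the supports and sources allowed by Definition 2.1, and the constants depend only on $d,s,p,B$.*

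Put $p_*=2+4/(2s+d-3)$. For $p<p_*$, the $L^p$ error has order $n^{-s/(2s+d-1)}$, the classical rate for regression on $d-1$ covariates [6, 15]. In this range the shape of the support costs nothing. For $p>p_*$, the error has order
$$n^{-\frac{2s}{p(2s+d-3)}}\quad(d\ge4),\qquad\qquad\Bigl(\frac{\log n}{n}\Bigr)^{1/p}\quad(d=3).$$
In dimension three, further smoothness then brings no improvement.

The number $d-3$ arises as follows. The conditional law of $x_{d-2}$ has $d-3$ covariates, so it can be learned to accuracy $\delta=n^{-s/(2s+d-3)}$. A corner in the projection of the support can turn this error into an error of order one in $x_d$, on a set of probability $\delta^2$. The upper bound shows that no convex support amplifies errors more, apart from an accumulation over $\log n$ scales when $d=3$.

**Remark 3.1.** The upper bound is attained by explicit triangular kernel estimators, which need not be monotone or smooth. We make no claim that the KL estimator of [11] attains it.

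### 3.2 A single support

The least favorable supports in Theorem 3.1 vary with $n$. Fixing one does not change the exponent.

**Theorem 3.2.** *Under the conditions of Theorem 3.1 there is a support $\mathcal X$, depending only on $d$, with the following property. If $g$ is the standard Gaussian conditioned on $\mathcal X$, then for all large $n$,*
$$\min\{\mathcal R^S_{n,p},\mathcal R^T_{n,p}\}\gtrsim n^{-\frac{ps}{2s+d-1}}+n^{-\frac{2s}{2s+d-3}}(\log n)^{-2}.$$

## 4 Log-Concavity, Dimension Ordering, Optimal Transport

**Stability without log-concavity.** In [11], strong log-concavity converts KL bounds into Sobolev-type bounds. For the $L^2$ part of that norm, the hypothesis can be dropped.

**Theorem 4.1.** *Let $g$ be a density on a convex subset $\mathcal Y$ of the centered ball of radius $R$ in $\mathbb R^d$, with $\log g$ being $R$-Lipschitz. For every density $\nu$ on $\mathcal Y$,*
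$$\int_{(0,1)^d}|Q_\nu-Q_g|^2\le C(d,R)\,\mathrm{KL}(\nu\|g).$$
*Consequently $\int|S-S^*|^2f\le C(d,R)\,\mathrm{KL}(S\#f\|g)$ for every density $f$ and every strictly increasing triangular map $S$ into $\mathcal Y$.*

Such inequalities are known for Gaussian [16] and uniformly log-concave measures [3]. Cordero-Erausquin and Gozlan [7] treat boundedly supported log-concave measures after recentering each coordinate by its conditional mean. Theorem 4.1 needs neither log-concavity nor recentering, although its constant depends on the dimension.

Our proof uses Knöthe's midpoint argument [12] and, as in [8], bounds a transport cost by a Brunn–Minkowski-type deficit. The auxiliary weight in the proof is inspired by Hörmander's use of weights on bounded domains [9].

Since the maps are bounded, Theorem 4.1 gives $\|S-S^*\|_{L^p(f)}\lesssim\mathrm{KL}^{1/p}$ for $p\ge2$. For $d\ge3$ this exponent cannot be increased, even with a strongly log-concave source, analytic $f$, and $S$ the identity (Remark D.1).

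**Dimension ordering and optimal transport.** The ordering rule of [11] is based on the smoothness of the density. Theorem 2.2 exhibits an obstruction from the support that no ordering removes.

KR maps are also limits of Brenier maps for increasingly anisotropic costs [5]. For each fixed cost, the Brenier map in our example is Hölder continuous up to the boundary [4], so the discontinuity appears only in the limit. Moving discontinuities were used in [1] to prove lower bounds for Brenier maps onto disconnected supports. Here they occur on a known convex support.

## References

1. S. Balakrishnan. The fundamental limits of valid transport map estimation. arXiv:2606.30574, 2026.
2. R. Baptista, B. Bloem-Reddy, B. Hosseini. Transport for conditional sampling: foundations and applications. arXiv:2611.01436, 2026.
3. V. Bogachev, A. Kolesnikov, K. Medvedev. Triangular transformations of measures. *Sb. Math.*, 2005.
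4. L. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.*, 1992.
5. G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 2010.
6. P. Chaudhuri. Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.*, 1991.
7. D. Cordero-Erausquin, N. Gozlan. Transport proofs of weighted Poincaré inequalities for log-concave distributions. arXiv:1407.3217, 2014.
8. R. Eldan, B. Klartag. Dimensionality and the stability of the Brunn–Minkowski inequality. *Ann. Sc. Norm. Super. Pisa*, 2014.
9. L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 1965.
10. J.-C. Hütter, P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.
11. N. Irons, M. Scetbon, S. Pal, Z. Harchaoui. Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. *AISTATS*, 2022. arXiv:2112.15595.
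12. H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 1957.
13. M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
14. J. Schmidt-Hieber, P. Zamolodtchikov. Generative modelling via quantile regression. arXiv:2409.04231, 2024.
15. C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
16. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
17. S. Wang, Y. Marzouk. On minimax density estimation via measure transport. arXiv:2207.10231, 2022.

# Supplement

## A Slices of Convex Supports

Call a density $\rho$ on an open convex set $K\subset\mathbb R^m$ *regular* if $K$ lies in the centered ball of radius $R$ and $\log\rho$ is $R$-Lipschitz. Then $\sup\rho/\inf\rho\le e^{2R^2}$, and conditional densities on slices are regular with the same $R$. Members of $\mathcal D(s,d,B)$ are regular with $R=\sqrt dB^2$. In Sections A and B, constants concerning a regular density depend only on $m$ and $R$. In particular they are uniform over arbitrarily thin slices.

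We use the following notation:

* $I$ is the range of $x_1$ on $K$, and $\ell(t)=\operatorname{dist}(t,\partial I)$.
* $K_t$ is the slice at $x_1=t$, with volume $v(t)$ and conditional density $\rho^t$. For $m=1$, set $v=1$.
* $\rho_1\asymp v/|K|$ and $G$ are the density and cdf of $x_1$.
* $\sigma(\theta)=1/(1+e^{-\theta})$, $\operatorname{logit}=\sigma^{-1}$, and $t(\theta)=G^{-1}(\sigma(\theta))$.

**Lemma A.1.** *Let $\rho$ be regular.*

*(a) $\rho_1\gtrsim\min(G,1-G)^{1-1/m}$.*

*(b) $dt/d\theta\asymp\ell(t(\theta))$, and $\ell(t(\theta))$ varies by a bounded factor on any $\theta$-interval of length $3$.*

*(c) If $m\le2$, then $Q_\rho(\sigma(\theta),u')$ is $C$-Lipschitz in $\theta$, uniformly in $u'$.*

*Proof.* Suppose $y$ lies between $t$ and an endpoint $e$ of $I$. The cone over $K_t$ with apex a point of $\overline K$ above $e$ gives
$$v(y)\ge\bigl(|y-e|/|t-e|\bigr)^{m-1}v(t).\tag{1}$$
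Integrating on each side of $t$ yields $\min(G,1-G)\gtrsim\rho_1\ell$. Conversely, if $y$ lies between $t$ and its nearer endpoint, then (1) for the other endpoint gives $v(y)\le2^{m-1}v(t)$. Hence
$$\min(G,1-G)\asymp\rho_1\ell.\tag{2}$$

(a) By (1), $v(t)\ge(\ell(t)/|I|)^{m-1}v(y)$ for every $y\in I$. Averaging over $y$ gives $\rho_1\gtrsim\ell^{m-1}$. Thus $\rho_1^m\gtrsim(\rho_1\ell)^{m-1}$, and (2) applies.

(b) By (2), $dt/d\theta=G(1-G)/\rho_1\asymp\ell$. It follows that $\log\ell(t(\theta))$ is $C$-Lipschitz.

(c) The case $m=1$ follows from (b). For $m=2$, write $K_t=(a(t),b(t))$. The functions $a$ and $-b$ are convex and bounded by $R$, so their slopes are at most $2R/\ell$ in absolute value. By (b), they are $C$-Lipschitz in $\theta$.

The conditional density, rescaled to $y\in(0,1)$, is proportional to $\rho(t,a+(b-a)y)$. It is bounded above and below, and its logarithm is $C$-Lipschitz in $\theta$. Its cdf and quantiles are therefore $C$-Lipschitz in $\theta$. ∎

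**Proof of Proposition 2.3.** Suppose a density $\hat f$ on $\mathcal X$ satisfies $|\log(\hat f/f)|\le\epsilon$. Then the logits of the components of $F_{\hat f}$ and $F_f$ differ by at most $2\epsilon$. Apply Lemma A.1(c) one coordinate at a time to $Q_g\circ F_{\hat f}$ and to $Q_{\hat f}=Q_f\circ(F_f\circ Q_{\hat f})$. Both plug-in maps have uniform error $O(\epsilon)$.

For $\hat f$, take the histogram on the Voronoi cells of a maximal $h$-separated subset of $\mathcal X$. The cells have diameter at most $2h$ and volume $\gtrsim h^d$. If $h\to0$ and $nh^d/\log n\to\infty$, Bernstein's inequality and a union bound give $\epsilon\to0$ in probability. ∎

## B Mean-Square Stability

For regular $\rho$, define
$$D(\theta,\theta')=\int|Q_\rho(\sigma(\theta),u')-Q_\rho(\sigma(\theta'),u')|^2du',$$
$$\Omega(\theta,x)=\sup\{D(\theta,\theta'):\min(1,|\theta-\theta'|)\le x\}.$$

**Proposition B.1.** *For regular $\rho$, every integer $j$ and every $x\in[0,1]$,*
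$$\int_j^{j+1}\Omega(\theta,x)\,d\theta\lesssim x^2.$$

We prove this and Theorem 4.1 together, by induction on the dimension $m$. When $m\geq2$, assume Theorem 4.1 in dimension $m-1$.

**Proof of Proposition B.1 in dimension $m$.** The case $x=1$ is trivial, and $m=1$ follows from Lemma A.1(b). Let $m\ge2$ and $x<1$. Take $t=t(\theta)<t'=t(\theta')$, and put $\delta=t'-t$ and $\bar t=(t+t')/2$.

*Step 1: uniform measures.* Let $P,P'$ be the quantile maps of the uniform laws on $K_t,K_{t'}$, and let $W^2=\int|P-P'|^2$. Put
$$\psi(z)=2R^2-|z|^2,\qquad\Psi(t)=\int_{K_t}\psi.$$
Then $R^2v\le\Psi\le2R^2v$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\Phi=-\log\Psi$ is convex.

The triangular map $\bar P=(P+P')/2$ takes values in $K_{\bar t}$. Each component is increasing and $C^1$ in its diagonal variable. The diagonal derivatives of $P$ and $P'$ have products $v(t)$ and $v(t')$. By the arithmetic-geometric mean inequality, those of $\bar P$ have product at least $\sqrt{v(t)v(t')}$. Moreover,
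$$\psi(\bar P)=\tfrac12\psi(P)+\tfrac12\psi(P')+\tfrac14|P-P'|^2.$$
Substituting one variable at a time gives
$$\Psi(\bar t)\ge\sqrt{v(t)v(t')}\Bigl(\frac{\Psi(t)}{2v(t)}+\frac{\Psi(t')}{2v(t')}+\frac{W^2}4\Bigr)\ge\sqrt{\Psi(t)\Psi(t')}\Bigl(1+\frac{W^2}{8R^2}\Bigr).$$
Take logarithms and use $W\le2R$. With $\Phi'$ the right derivative,
$$W^2\lesssim\Phi(t)+\Phi(t')-2\Phi(\bar t)\le\delta\,\bigl(\Phi'(t')-\Phi'(t)\bigr).\tag{3}$$

*Step 2: general densities.* The increasing triangular bijection $\Gamma=P'\circ P^{-1}$ carries the uniform law on $K_t$ to that on $K_{t'}$. Let $\nu=\Gamma\#\rho^t$, so that $Q_\nu=\Gamma\circ Q_{\rho^t}$. For $z\sim\rho^t$,
$$\int|Q_\nu-Q_{\rho^t}|^2=\mathbb E|\Gamma(z)-z|^2\lesssim W^2.$$
The variable $Z=\log\rho(t',\Gamma(z))-\log\rho(t,z)$ is bounded and satisfies $|Z|\lesssim\delta+|\Gamma(z)-z|$. Therefore
$$\mathrm{KL}(\nu\|\rho^{t'})=\log\mathbb Ee^Z-\mathbb EZ\le\mathbb E(e^Z-1-Z)\lesssim\delta^2+W^2.$$
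By Theorem 4.1 in dimension $m-1$, the same bound holds for $\int|Q_\nu-Q_{\rho^{t'}}|^2$. Combining these estimates with (3),
$$D(\theta,\theta')\lesssim\delta^2+\delta\,\bigl(\Phi'(t')-\Phi'(t)\bigr).\tag{4}$$

*Step 3: integration.* By (1), $\Psi(t\pm\ell(t)/2)\gtrsim\Psi(t)$. Convexity then gives $|\Phi'|\lesssim1/\ell$. Let $\ell_j=\ell(t(j))$ and $M(\theta)=\Phi'(t(\theta))$. By Lemma A.1(b), $M$ is nondecreasing and $|M|\lesssim1/\ell_j$ on $[j-1,j+2]$. For $\theta\in[j,j+1]$, (4) yields
$$\Omega(\theta,x)\lesssim x^2+x\ell_j\bigl(M(\theta+x)-M(\theta-x)\bigr).$$
The last bracket integrates to $\int_{j+1-x}^{j+1+x}M-\int_{j-x}^{j+x}M\lesssim x/\ell_j$. ∎

**Proof of Theorem 4.1 in dimension $m$.** Write $\rho=g$. Let $N$ be the cdf of the first marginal $\nu_1$, and put $\phi=G\circ N^{-1}$. Compare both $Q_\nu(u,u')$ and $Q_\rho(u,u')$ with $Q_\rho(\phi(u),u')$. The induction hypothesis gives
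$$\int|Q_\nu-Q_\rho|^2\lesssim\int\mathrm{KL}(\nu^t\|\rho^t)\,\nu_1(t)\,dt+\int_0^1D(\operatorname{logit}u,\operatorname{logit}\phi(u))\,du,$$
where the first term is absent if $m=1$. By the chain rule for KL, it suffices to bound the last integral by $C\,\mathrm{KL}(\nu_1\|\rho_1)$. By symmetry we treat only $u\le1/2$.

Let $r$ be the density on $(0,1)$ with cdf $N\circ G^{-1}$. Put $\zeta=\sqrt r-1$ and $\epsilon^2=\int\zeta^2\le\mathrm{KL}(\nu_1\|\rho_1)$. For $j\le-1$, let $y_j=\sigma(j+2)\asymp e^j$ and
$$b_j=\int_0^{y_j}|r-1|\le2\int_0^{y_j}|\zeta|+\epsilon^2.$$

Suppose $\theta=\operatorname{logit}u\in[j,j+1]$ and $0<x<1$. The points $\sigma(\theta\pm x)$ lie at distance at least $cxe^j$ from $u$, and $N\circ G^{-1}$ moves each by at most $b_j$. If $cxe^j>b_j$, they therefore enclose $\phi(u)$. Hence
$$\min(1,|\operatorname{logit}\phi(u)-\theta|)\le x_j:=\min(1,Cb_je^{-j}).$$
By Proposition B.1, the integral over $u\le1/2$ is at most $C\sum_{j\le-1}e^jx_j^2$. Cauchy–Schwarz gives $(\int_0^{y_j}|\zeta|)^2\le2\sqrt{y_j}\int_0^{y_j}\zeta^2\sqrt y\,dy$, so
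$$\sum_{j\le-1}e^jx_j^2\lesssim\sum_{j\le-1}e^{-j/2}\int_0^{y_j}\zeta^2\sqrt y\,dy+\sum_{j\le-1}\min(e^j,\epsilon^4e^{-j})\lesssim\epsilon^2.$$
This closes the induction. The second assertion follows on taking $\nu=S\#f$, since $Q_\nu=S\circ Q_f$ almost everywhere. ∎

## C Upper Bounds

Constants may now depend on $d,s,p,B$. Put $\gamma_k=s/(2s+k-1)$ and fix $q>\max(p,2,1/\gamma_d)$. Split the sample into $d$ batches of size $N=\lfloor n/d\rfloor$. Coordinate $k$ uses batch $k$.

### C.1 Estimating conditional cdfs

Fix $k$ and a point $\xi$ in the projection of $\mathcal X$ onto its first $k-1$ coordinates. Let $A$ be the slice over $\xi$ and $v$ its volume. Put $A_t=A\cap\{x_k\le t\}$, and let $F$ be the conditional cdf of $x_k$ given $\xi$.

**Lemma C.1.** *For each $a\in(0,v]$ there is an estimator $\hat F_a$, continuous in $t$ and vanishing when $A_t$ is empty, such that for all $x\in(0,1]$,*
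$$\mathbb P\Bigl(\sup_{t:|A_t|\le a}|\hat F_a(t)-F(t)|\ge\frac{xa}v\Bigr)\lesssim\Bigl(\frac{(na)^{-\gamma_k}}x\Bigr)^q.$$

*Proof.* We may assume $na\ge1$. Fix a ball $O\subset\mathcal X$ of radius $1/B$. Let $(\pi_\alpha)$ be an $L^2(O)$-orthonormal basis of the polynomials of degree less than $s$. For $y\in\mathcal X$ and $h\le1$, define
$$\kappa(y,z)=\sum_\alpha\pi_\alpha(y)\pi_\alpha(z)\mathbf 1_O(z),\qquad\kappa_h(y,y')=h^{-d}\kappa\Bigl(y,\,y+\frac{y'-y}h\Bigr).$$
Then $|\kappa_h(y,y')|\lesssim h^{-d}\mathbf 1\{|y-y'|\le2Bh\}$. By convexity, $y+h(z-y)\in\mathcal X$ for $z\in O$. Since $\kappa$ reproduces polynomials of degree less than $s$, Taylor's theorem gives
$$\mathbb E\kappa_h(y,X^i)=\int\kappa(y,z)f(y+h(z-y))\,dz=f(y)+O(h^s).$$

Take $h=(na)^{-1/(2s+k-1)}$ and choose $t_a$ with $|A_{t_a}|=a$. Set
$$J(t)=\int_{A_t}f(\xi,z)\,dz,\qquad\hat J_a(t)=\frac1N\sum_i\int_{A_{\min(t,t_a)}}\kappa_h((\xi,z),X^i)\,dz.$$
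For $t\le t_a$ the bias is $O(ah^s)$. The variables $w_i=\int_{A_{t_a}}|\kappa_h((\xi,z),X^i)|\,dz$ satisfy $w_i\lesssim h^{1-k}$ and $\mathbb Ew_i\lesssim a$.

Given $X^i$ with $w_i>0$, draw a point of $A_{t_a}$ with density proportional to $|\kappa_h|$. Let $\tau_i$ be its $x_k$-coordinate and $\varsigma_i$ the sign of $\kappa_h$ there. The $i$th summand equals $\mathbb E[w_i\varsigma_i\mathbf 1\{\tau_i\le t\}\mid X^i]$. Apply Jensen's inequality, symmetrize, and sort the $\tau_i$. The supremum over $t$ is then bounded by a maximum of Rademacher partial sums. The inequalities of Lévy, Khintchine and Rosenthal give
$$\mathbb E\sup_t|N(\hat J_a-\mathbb E\hat J_a)|^q\lesssim\mathbb E\Bigl(\sum_iw_i^2\Bigr)^{q/2}\lesssim h^{(1-k)q}\bigl[(Nah^{k-1})^{q/2}+Nah^{k-1}\bigr].$$
Since $Nah^{k-1}\asymp h^{-2s}\ge1$, we obtain
$$\Bigl\|\sup_{t\le t_a}|\hat J_a-J|\Bigr\|_{q}\lesssim ah^s=a(na)^{-\gamma_k}.$$
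Finally put $\hat F_a=\hat J_a/\max(\hat J_v(\infty),v/B)$. We have $J(\infty)\ge v/B$ and $J(t_a)\le Ba$. Applying the last display with $a$ and with $v$, the supremum in the lemma has $q$-norm $\lesssim(a/v)(na)^{-\gamma_k}$. Markov's inequality concludes. ∎

### C.2 The estimators

We describe the construction in the lower half of each slice. In the upper half, reflect $x_k$ and replace cdf values $u$ by $1-u$.

*Estimating $S^*$.* At a point $x$, take $\xi=x_{<k}$ and suppose $a=|A_{x_k}|\le v/2$. Let $\hat U_k=\hat F_a(x_k)$, replaced by $1/2$ if it falls outside $(0,1)$. Set $S^n(x)=Q_g(\hat U)$. For the analysis, put $U=F_f(x)$ and $\rho=g$.

*Estimating $T^*$.* At a point $y$, put $U=F_g(y)$ and construct $\hat X$ recursively. Take $\xi=\hat X_{<k}$, suppose $U_k\le1/2$, and let $a=\min(1,2B^2U_k)\,v$. This choice ensures $F(t_a)\ge2U_k$. Let $\hat X_k$ be the smallest solution of $\hat F_a(t)=U_k$. If there is none in the open range of $x_k$ on $A$, use the midpoint of that range. Set $T^n(y)=\hat X$. For the analysis, put $\hat U=F_f(\hat X)$ and $\rho=f$.

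In both cases the risk equals $\mathbb E|Q_\rho(\hat U)-Q_\rho(U)|^p$, where $U$ is uniform and independent of the data. The variable $\hat U_k$ depends only on $U_{\le k}$ and the first $k$ batches. Write
$$\Theta_k=\operatorname{logit}U_k,\qquad e_k=\operatorname{logit}\hat U_k-\Theta_k,\qquad E_k=\{|e_j|<1\text{ for all }j<k\}.$$
In both constructions $a/v\asymp\min(U_k,1-U_k)\asymp e^{-|\Theta_k|}$. For $0<x\leq1$ and a small constant $c$, an error below $cxa/v$ in Lemma C.1 therefore forces $|e_k|<x$. For $T^n$, the required solution then exists by the intermediate value theorem.

### C.3 Proof of the upper bound in Theorem 3.1

By Jensen's inequality and $r_{n,2}\asymp n^{-2\gamma_d}$, it suffices to treat $p\ge2$.

The ratio of two successive slice volumes is comparable to a conditional density of $f$. By Lemma A.1(a), the slice used at step $k$ therefore satisfies, on $E_k$,
$$v\gtrsim V_k:=\exp\Bigl(-(1-1/d)\sum_{j<k}|\Theta_j|\Bigr).$$
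Put $\eta_k=\min\{1,(nV_ke^{-|\Theta_k|})^{-\gamma_k}\}$. On $E_k$, Lemma C.1 gives
$$\mathbb P(|e_k|\ge x\mid U,\text{ batches before }k)\lesssim(\eta_k/x)^q\qquad(0<x\le1).\tag{5}$$
Each $\Theta_j$ has density comparable to $e^{-|\theta|}$. Hence $\mathbb EV_k^{-1}\lesssim1$, and by independence $\mathbb P(V_ke^{-|\Theta_k|}\le z)\lesssim z$. Integrating this tail bound gives, for each fixed $b>0$,
$$\mathbb E\eta_k^b\lesssim n^{-b\gamma_k}+\frac{\log n}n.\tag{6}$$
In particular, $\mathbb P(E_{d+1}^c)\lesssim\sum_k\mathbb E\eta_k^q\lesssim(\log n)/n$.

Let $\Delta_k=|Q_\rho(\hat U_{\le k},U_{>k})-Q_\rho(\hat U_{<k},U_{\ge k})|$. Telescoping bounds the risk by a constant times
$$\frac{\log n}n+\sum_k\mathbb E[\Delta_k^p\mathbf 1_{E_k}].$$
The two points in $\Delta_k$ lie in a common slice of dimension $d-k+1$. That slice is determined by $U_{<k}$ and the batches before $k$.

*The last two coordinates.* If $k\ge d-1$, Lemma A.1(c) gives $\Delta_k\lesssim\min(1,|e_k|)$. By (5) and $q>p$, the $k$th term is $\lesssim\mathbb E\eta_k^p$.

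*The earlier coordinates.* If $k\le d-2$, use $\Delta_k^p\lesssim\Delta_k^2$. With $D$ and $\Omega$ taken on the common slice, averaging $\Delta_k^2$ over $U_{>k}$ gives
$$D(\Theta_k,\Theta_k+e_k)\le\sum_{i\ge0}\Omega(\Theta_k,2^{-i})\,\mathbf 1\{|e_k|\ge2^{-i-1}\}.$$
The function $\Omega$ does not depend on batch $k$ or on $U_k$. Average over batch $k$ using (5), and then over $\Theta_k\in[j,j+1]$ using Proposition B.1. On that interval $\eta_k$ is comparable to its value $\eta$ at $\Theta_k=j$. The contribution is at most a constant times
$$e^{-|j|}\sum_{i\ge0}4^{-i}\min\{1,(2^i\eta)^q\}\lesssim e^{-|j|}\eta^2.$$
Summing over $j$, the $k$th term is $\lesssim\mathbb E\eta_k^2$.

Since $\gamma_k$ decreases in $k$, (6) bounds the total by a constant times $n^{-p\gamma_d}+n^{-2\gamma_{d-2}}+(\log n)/n=r_{n,p}$. ∎

## D Lower Bounds

Every support $\mathcal X$ below lies in $(0,1)^d$ and contains a ball of fixed radius. The source $g$ is the standard Gaussian conditioned on $\mathcal X$, so $g\asymp1$. We start with a form of Assouad's lemma.

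**Lemma D.1.** *Let functions $\varphi_i$ vanish outside disjoint cells $C_i\subset\mathcal X$, with $|\varphi_i|\le1/2$, $\int\varphi_ig=0$ and $n\int\varphi_i^2g\le1$. Suppose that all $f_\omega=g(1+\sum_i\omega_i\varphi_i)$, $\omega_i\in\{0,1\}$, belong to $\mathcal D(s,d,B)$. Let $T_\omega$ be the KR map from $g$ to $f_\omega$, and let $T=T_{(1,\dots,1)}$. Suppose that $T_\omega$ maps each $C_i$ onto itself, and equals the identity there if $\omega_i=0$ and $T$ if $\omega_i=1$. Then*
$$\min\{\mathcal R^S_{n,p},\mathcal R^T_{n,p}\}\gtrsim\sum_i\int_{C_i}|T-\mathrm{id}|^pg.$$

*Proof.* If $\omega,\omega'$ differ only at $i$, one of the KL divergences between their sampling laws is at most $n\int\varphi_i^2g\le1$. By Pinsker's inequality, the laws overlap in mass at least $1-2^{-1/2}$. For any estimator, the two losses on $C_i$ sum to at least $2^{1-p}\int_{C_i}|T-\mathrm{id}|^pg$. Average over $\omega$ and sum over $i$. For $S^*$, use in addition $f_\omega\asymp g$ and
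$$\int_{C_i}|T^{-1}-\mathrm{id}|^p(1+\varphi_i)g=\int_{C_i}|T-\mathrm{id}|^pg.\qquad∎$$

### D.1 Notched supports

Let $w:(0,1)\to(0,1]$ be concave. A *notch* is an interval $I_j=(t_j-\epsilon_j,t_j+\epsilon_j)\subset(0,1)$, together with an affine function $L_j$ and a number $\alpha_j>0$, such that
$$L_j(t)-w(t)=\alpha_j|t-t_j|\quad\text{and}\quad2\alpha_j\epsilon_j\le w(t)\qquad(t\in I_j).$$
Given disjoint notches, define
$$H(t,y)=\min\Bigl\{1,\inf_j\frac{L_j(t)-y}{\alpha_j\epsilon_j}\Bigr\},$$
$$K=\{(t,y,z):0<t<1,\ 0<y<w(t),\ 0<z<H(t,y)\}.$$
The set $K$ is convex because $w$ and $H$ are concave. Concavity also gives $L_j-w\ge\alpha_j|t-t_j|$ everywhere, so the $j$th constraint is inactive outside $I_j$. Moreover $H=1$ when $y\le w(t)/2$. The $t$-marginal $g_1$ of the Gaussian conditioned on $K$ is therefore comparable to $w$.

**Lemma D.2.** *Let $T$ be the KR map from the Gaussian conditioned on $K$ to a reweighting of it by a positive function of $t$. Let $\tau$ be the first component of $T$. If $\tau$ sends $\{|t-t_j|<\epsilon_j/4\}$ outside every notch, then $|T-\mathrm{id}|\ge1/4$ on a subset of $\{t\in I_j\}$ of volume $\gtrsim\alpha_j\epsilon_j^2$.*

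*Proof.* Consider the points with
$$|t-t_j|<\frac{\epsilon_j}4,\qquad\frac14<\frac{L_j(t)-y}{\alpha_j\epsilon_j}<\frac12,\qquad\frac{15}{16}H<z<H.$$
They belong to $K$, fill volume at least $\alpha_j\epsilon_j^2/512$, and have $z<1/2$. The Gaussian weight varies by a factor less than $2$ on $(0,1)$, so the conditional probability above $z$ in its fiber is at most $1/8$. The map $T$ preserves this probability, and the image fiber is $(0,1)$. Hence the image has last coordinate at least $3/4$. ∎

### D.2 Tilting one coordinate

Suppose that, given $x'=x_{\le r}\in(0,1/2)^r$, the coordinate $t=x_{r+1}$ has under $g$ a fixed density $g_1\asymp1$ on $(0,1)$, with mean $\mu$. Put
$$h=\frac1{2\lceil n^{1/(2s+r)}\rceil},\qquad\beta=c_0h^s.$$
Tile $(0,1/2)^r$ by cubes $x_i'+(0,h)^r$, and let $C_i$ be the part of $\mathcal X$ above the $i$th cube. Fix $\chi\in C_c^\infty((0,1)^r)$ with values in $[0,1]$ and equal to $1$ on $[1/4,3/4]^r$. Set
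$$\varphi_i=\beta\,\chi\bigl((x'-x_i')/h\bigr)(t-\mu).$$
For $r=0$ there is one cell and $\chi=1$.

The derivatives of $\varphi_i$ up to order $s$ are bounded, and $n\int\varphi_i^2g\lesssim c_0^2$. Each $\varphi_i$ has conditional mean zero given $x'$, so $T_\omega$ fixes $x'$. Lemma D.1 therefore applies for small $c_0$ and large $B_0$.

Where $\chi=1$, the $t$-component $\tau$ of $T$ satisfies
$$\int_t^{\tau(t)}(1+\beta(y-\mu))g_1(y)\,dy=\beta\int_0^t\!\!\int_t^1(y'-y)g_1(y')g_1(y)\,dy'dy.$$
Consequently, for constants $0<c\le C$,
$$c\beta\le\tau(t)-t\le C\beta\qquad(1/4\le t\le3/4).\tag{7}$$

### D.3 Proof of Theorem 3.2

Let $w=1$ on $(0,1/2]$. On $(1/2,1)$, let $w$ linearly interpolate $1-(t-1/2)^2$ at the points $t_j=1/2+1/j$, $j\ge2$. For $j\ge10$, place a notch at $t_j$ with $\alpha_j=1/(j^2-1)$, which is half the jump in slope, and $\epsilon_j=2^{-j}$. Let $\mathcal X=(0,1)^{d-3}\times K$.

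This set contains $(0,1/2)^{d-1}\times(0,1)$. Tilt with $r=d-1$. By (7) and Lemma D.1, both risks are $\gtrsim\beta^p\asymp n^{-ps/(2s+d-1)}$.

Now tilt with $r=d-3$, and let $j$ be the first index with $2\epsilon_j\le c\beta$. Then $\epsilon_j\asymp\beta$ and $j\asymp\log n$. The gap between $I_j$ and $I_{j-1}$ has length of order $j^{-2}$, which is much larger than $\beta$. By (7), for large $n$ the map $\tau$ sends $\{|t-t_j|<\epsilon_j/4\}$ into this gap wherever $\chi=1$. Lemmas D.1 and D.2 bound both risks below by a constant times
$$\alpha_j\epsilon_j^2\asymp n^{-2s/(2s+d-3)}(\log n)^{-2}.\qquad∎$$

**Remark D.1.** On this support take $f=g(1+\beta(t-\mu))$ and $S=\mathrm{id}$, with $\beta\downarrow0$. Then $\mathrm{KL}(S\#f\|g)\lesssim\beta^2$, while the same argument gives $\int|S-S^*|^pf\gtrsim\beta^2/\log^2(1/\beta)$. This proves the sharpness claim in Section 4.

### D.4 Proof of the lower bound in Theorem 3.1

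Theorem 3.2 supplies the first term of $r_{n,p}$.

*The second term.* Take $w(t)=1-|t-1/2|$ and $\mathcal X=(0,1)^{d-3}\times K$, and tilt with $r=d-3$. Use one notch, with $t_1=1/2$, $\alpha_1=1$ and $\epsilon_1=c\beta/2$. The constant $c$ in (7) does not depend on $\epsilon_1$, because $g_1\asymp w$ uniformly. Lemmas D.1 and D.2 give the lower bound $\epsilon_1^2\asymp n^{-2s/(2s+d-3)}$.

*The third term.* The second term dominates it unless $d=3$, so let $d=3$. Let $w$ linearly interpolate $\sqrt t$ at $t_j=4^{-j}$, $j\ge0$. For $1\le j\le J=\lfloor\log n/\log(8\cdot16^s)\rfloor$, set
$$\beta_j=c_0(8^j/n)^{1/2}\le c_0t_j^s,\qquad\alpha_j=2^j/6,\qquad\epsilon_j=c_1\beta_jt_j.$$
For small $c_0,c_1$ these define disjoint notches. Let $\mathcal X=K$, so that $g_1(t)\asymp\sqrt t$.

Use the disjoint cells $C_j=\{t_j/2<t<2t_j\}$, whose masses are of order $8^{-j}$. Fix nonzero, nonnegative smooth bumps $\chi_-$ and $\chi_+$ supported in $(1/2,3/4)$ and $(3/2,2)$. Put
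$$\varphi_j=\beta_j\bigl(\chi_+(t/t_j)-m_j\chi_-(t/t_j)\bigr),$$
where $m_j\asymp1$ is chosen so that $\int\varphi_jg=0$. The derivatives up to order $s$ are bounded, and $n\int\varphi_j^2g\lesssim n\beta_j^28^{-j}=c_0^2$. The perturbations preserve the mass of each cell and the conditional laws given $t$. Hence Lemma D.1 applies.

On $[3t_j/4,3t_j/2]$, the perturbation lowers the cdf of $t$ by an amount of order $\beta_jt_j^{3/2}$. The marginal density on the cell is of order $t_j^{1/2}$. Thus $\tau(t)-t\gtrsim\beta_jt_j$ on that interval, and this displacement is at least $2\epsilon_j$ if $c_1$ is small. Since $\tau$ preserves each cell, Lemma D.2 applies to every notch. Both risks are therefore at least a constant times
$$\sum_{j=1}^J\alpha_j\epsilon_j^2\asymp\sum_{j=1}^J2^j\cdot\frac{8^j}n\cdot16^{-j}=\frac Jn\asymp\frac{\log n}n.\qquad∎$$
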